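# Batch Gradient Learning for Sigma-Pi Neural Networks without Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Zhang, Wu and Xiong for Sigma-Pi neural networks assumes that the output weights stay bounded during training. We show that this assumption cannot be dropped for a constant learning rate, and we remove it by changing the rate only when a descent test fails. For all samples and initial weights, the error is then monotone. For the usual sigmoid functions, the least squared gradient norm after $k$ steps is $o(k^{-2/3})$. The earlier bound without bounded weights was $O(k^{-1/2})$, for networks with no product layer. We prove that rates bounded by a multiple of the inverse Hessian norm cannot improve the exponent $1/2$. For $L$ summation layers we obtain $o(k^{-4/(3L)})$ in place of $O(k^{-1/L})$.

**Keywords** Convergence rate · Sigma-Pi-Sigma neural networks · Batch gradient algorithm · Unbounded weights · Monotonicity

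**Mathematics Subject Classification (2020)** 68T07 · 90C26 · 65K05

## 1 Introduction

Sigma-Pi neural networks (SPNNs) combine layers of summation nodes with layers of product nodes [1]. Zhang, Wu and Xiong [2] analysed the batch gradient algorithm for three classes of SPNNs. They proved that the error decreases and that its gradient tends to zero. They also proved that the weights converge if they stay in a compact set with finitely many stationary points. Every part of their theorem assumes a bound on the output weights along the whole run, and the permitted learning rate depends on that bound. Such a bound is not known before training, and weights can diverge even for polynomial targets [3].

For bounded runs and analytic activation functions, the finiteness condition is unnecessary [4,5]. Unbounded trajectories of the continuous gradient flow are treated in [6]. For the discrete algorithm, Wang [7] proved convergence under overparameterization and a dissipativity condition. The closest result to ours, and the best unconditional rate known to us, is due to Mu and Klabjan [8]. For ordinary networks with $L$ layers, they let the learning rate decrease with the norm of the weights and obtain
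$$\min_{l\le k}\|\nabla E(W^l)\|^2=O(k^{-1/L}).$$
The networks of [2] have $L=2$ trainable layers.

In this paper we remove the boundedness assumption from [2], for any connection pattern of the product layer. We also raise the exponent $1/L$ to $4/(3L)$ for sigmoid functions with a Lipschitz second derivative. Each update is still a step along the negative gradient, and the error never increases. Two lower bounds show that the learning rate must vary, and that some steps must be much longer than the Hessian norm suggests.

Our rule combines known ideas. The descent test is Armijo's [9]. Reciprocal eigenvalues are classical step lengths (see [10]), and recursive patterns of long and short steps appear in [11,12] for convex problems. The progress we obtain per group of steps is modelled on that of a cubically regularized Newton step [13]. For recent work on accelerating gradient descent itself, see also [14]. The new ingredient is Lemma 3, which obtains this progress from a fixed number of monotone gradient steps, without convexity and however large the Hessian is.

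Section 2 describes the networks and the algorithm. Section 3 states the results, and their proofs are collected in the appendix, Sect. 4.

## 2 Sigma-Pi Neural Networks

### 2.1 Σ-Π-Σ Neural Networks

Consider $M$ inputs, $N$ hidden summation nodes and $Q$ product nodes. The $q$-th product node is connected to an arbitrary set $\Lambda_q\subseteq\{1,\dots,N\}$ of summation nodes. The weights are $w_0\in\mathbb R^Q$ and $w_1,\dots,w_N\in\mathbb R^M$, and we write $W=(w_0,\dots,w_N)\in\mathbb R^d$. With activation function $g$, an input $\xi$ produces the output
$$y=g(w_0\cdot\tau(\xi)),\qquad \tau_q(\xi)=\prod_{n\in\Lambda_q}g(w_n\cdot\xi).$$
For samples $\{\xi^j,O^j\}_{j=1}^J$, the square error is
$$E(W)=\sum_{j=1}^J g_j(\phi_j(W)),\qquad \phi_j(W)=w_0\cdot\tau(\xi^j),\qquad g_j(t)=\tfrac12(g(t)-O^j)^2. \tag{1}$$

### 2.2 Other Classes of Networks

As noted in [2], a Σ-Π-Σ-Π network is a Σ-Π-Σ network whose inputs are fixed monomials in $\xi$. Taking $\Lambda_q=\{q\}$ in these two classes gives the Σ-Σ-Π and Σ-Σ networks.

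More generally, an SPNN with $L$ summation layers computes
$$z^l=\Pi_l\big(g(A_lz^{l-1})\big),\qquad 1\le l\le L. \tag{2}$$
Here $z^0$ is a fixed function of the input, $g$ acts componentwise, and each $\Pi_l$ is a fixed map with monomial components. The output $z^L$ is scalar, $W$ collects the matrices $A_l$, and $E$ is again the square error. Ordinary feed-forward networks have $\Pi_l=\mathrm{id}$.

### 2.3 Batch Gradient Learning Algorithm

From an arbitrary $W^0$, the weights are updated by
$$W^{k+1}=W^k-\eta_kG^k,\qquad G^k=\nabla E(W^k). \tag{3}$$
Fix any $\eta>0$ and $\sigma\in(0,1/4]$. A rate $t>0$ is *admissible* at step $k$ if
$$E(W^k-tG^k)\le E(W^k)-\sigma t\|G^k\|^2. \tag{4}$$

The symmetric matrix
$$K(W)=\sum_{j=1}^J g_j''(\phi_j)\,\nabla\phi_j\nabla\phi_j^T \tag{5}$$
has rank at most $r=\min\{J,d\}$. Its nonzero eigenvalues are those of the $J\times J$ matrix with entries $g_i''(\phi_i)\nabla\phi_i\cdot\nabla\phi_j$. Let $\lambda_i(W)$ be the $i$-th largest eigenvalue of $K(W)$ for $i\le r$, and put $\lambda_i(W)=0$ for $i>r$.

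Let $2^{i(k)-1}$ be the largest power of two dividing $k+1$. Thus $i(k)$ runs through $1,2,1,3,1,2,1,4,\dots$. Define the trial rate
$$s_k=\frac1{\max\{\lambda_{i(k)}(W^k),\,1/\eta\}}. \tag{6}$$

**Rule S.** *If $\eta$ is admissible, take $\eta_k=\eta$. Otherwise take the first admissible number among $s_k,s_k/2,s_k/4,\dots$.*

## 3 Main Results

The first four assumptions below are those of [2].

- (A1) The functions $g,g',g''$ are bounded on $\mathbb R$.
- (A2) The sequence $\{w_0^k\}$ is bounded.
- (A3) The learning rate is a constant $\eta<1/C_*$, where $C_*$ is the constant in [2, (45)], which depends on the bound in (A2).
- (A4) The sequence $\{W^k\}$ lies in a compact set containing finitely many stationary points of $E$.
- (A5) The function $g''$ is Lipschitz continuous.

Assumptions (A1) and (A5) concern only $g$. They hold for the logistic function, $\tanh$ and $\arctan$. We write
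$$m_k=\min_{0\le l\le k}\|G^l\|^2 .$$

**Theorem 1** *Assume (A1). For arbitrary samples and initial weights, let $\{W^k\}$ be generated for the Σ-Π-Σ network by (3) and Rule S. Then:*

*(i) $E(W^{k+1})\le E(W^k)$ for all $k$.*

*(ii) $\frac1k\sum_{l<k}\|G^l\|^2\to0$ and $m_k=o(k^{-1/2})$. If (A2) holds, then $G^k\to0$.*

*(iii) If (A5) holds, then $m_k=o(k^{-2/3})$.*

*(iv) $W^k$ converges to a stationary point if (A4) holds, or if $g$ is real analytic and $\|W^k\|$ does not tend to infinity.*

Under (A1)–(A3), inequality (46) of [2] shows that $\eta$ is always admissible when $\sigma\le1-C_*\eta$. Rule S then gives exactly the algorithm of [2], so Theorem 1 contains the main theorem of that paper. The principal new assertion is (iii); part (iv) follows by standard arguments.

By Lemma 2 below, step $k$ needs $O(\log k)$ evaluations of $E$. Our bound on the number of steps in (iii) carries a factor $4^r$, so the gain is asymptotic for a fixed network and sample set. The bounds in (ii) have no such factor. We do not know whether the exponent $2/3$ is optimal.

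**Theorem 2** *Theorem 1 also holds for Σ-Π-Σ-Π, Σ-Σ-Π and Σ-Σ networks. For the network (2) with $L\ge2$, assume (A1) and (A5), and use Rule S with $K=\nabla^2E$ and $r=d$. Then (i) and (iv) hold, and $m_k=o(k^{-4/(3L)})$.*

Without (A2), Theorem 1 gives $G^k\to0$ only in the mean. The full limit can be recovered with smaller rates, by transferring the result of [6] to the discrete algorithm. By Lemma 1 below, there is a constant $B$, depending only on the network and the samples, such that
$$\|\nabla E(V)\|,\ \|\nabla^2E(V)\|\le B(1+\|w_0\|)^2\qquad\text{whenever }\|V-W\|\le2. \tag{7}$$

**Theorem 3** *Let $g$ satisfy (A1) and be definable in an o-minimal structure, as the logistic function, $\tanh$ and $\arctan$ are. For the error (1), take*
$$\eta_k=\frac1{2B(k+1)(1+\|w_0^k\|)^2}.$$
*Then for every $W^0$ the error is nonincreasing and $G^k\to0$. Moreover, either $W^k$ converges to a stationary point or $\|W^k\|\to\infty$.*

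The last theorem shows that neither constant rates nor short steps can replace Rule S.

**Theorem 4** *For each $N\ge1$ there are a Σ-Π-Σ network with $g=\tanh$ and $N$ hidden summation nodes, three samples, and a nonempty open set $U$ of initial weights with the following properties.*

*(a) Let $N=1$ and fix any constant rate $\eta_k\equiv\eta>0$. For almost every $W^0\in U$, either the error increases at some step or $G^k\not\to0$.*

*(b) Let $W^0\in U$, and let the rates be admissible with $\sup_k\eta_k\|\nabla^2E(W^k)\|<\infty$. Then $m_k\ge c\,k^{-1/2-2/N}$ for some $c>0$ and all $k\ge1$.*

Part (b) covers all admissible rates of order $(1+\|W^k\|)^{-2}$, which is the order used in [8] for two layers.

## 4 Appendix

We prove three lemmas and then the theorems. Matrix norms are operator norms. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $k$, $R$ or $\varepsilon$. Put $\rho(W)=1+\|w_0\|$ and $\rho_k=\rho(W^k)$.

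**Lemma 1** *Assume (A1). On the convex set $\{\rho\le R\}$,*
$$\|\nabla E\|\le CR,\qquad \|K\|+\|\nabla^2E\|\le CR^2,\qquad \|\nabla^2E-K\|\le CR.$$
*Under (A5), $\nabla^2E$ is Lipschitz on this set with constant $CR^3$.*

*Proof* The function $\phi_j$ is linear in $w_0$, and its coefficients are bounded together with their first two derivatives. Hence $\|\nabla\phi_j\|,\|\nabla^2\phi_j\|\le CR$. The functions $g_j'$ and $g_j''$ are bounded, and
$$\nabla E=\sum_jg_j'(\phi_j)\nabla\phi_j,\qquad \nabla^2E=K+\sum_jg_j'(\phi_j)\nabla^2\phi_j .$$
This gives the three bounds. Under (A5), each of $g_j'(\phi_j)$, $g_j''(\phi_j)$, $\nabla\phi_j$ and $\nabla^2\phi_j$ is Lipschitz with constant $CR$. The last assertion follows from (5) and the product rule. □

For $\varepsilon>0$ define
$$T(\varepsilon)=\inf\{k:\|G^k\|\le\varepsilon\},\qquad R(\varepsilon)=1+\sup\{\rho_k:k\le T(\varepsilon)\}.$$
Taking $\varepsilon=ak^{-1/p}$ with arbitrary $a>0$ shows that
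$$T(\varepsilon)=o(\varepsilon^{-p})\ \text{ as }\varepsilon\to0\quad\Longrightarrow\quad m_k=o(k^{-2/p}). \tag{8}$$

**Lemma 2** *Under (A1), Rule S is well defined, and*
$$c\rho_k^{-2}\le\eta_k\le\eta,\qquad \sum_{k\ge0}\eta_k\|G^k\|^2\le E(W^0)/\sigma. \tag{9}$$
*Moreover, $\rho_k^2=o(k)$ and $R(\varepsilon)=o(1/\varepsilon)$.*

*Proof* Let $t\le c\rho_k^{-2}$ with $c$ small. By Lemma 1, the step $tG^k$ has length at most one, and $\|\nabla^2E\|\le C\rho_k^2$ along it. Taylor's formula shows that $t$ is admissible. Lemma 1 also gives $s_k\ge c\rho_k^{-2}$. The bounds on $\eta_k$ follow, and summing (4) completes (9).

Put $S_n=\sum_{l\ge n}\eta_l\|G^l\|^2$, so that $S_n\to0$. For $k\ge n$,
$$\rho_k\le\rho_n+\sum_{l=n}^{k-1}\eta_l\|G^l\|.$$
The sum is at most $(\eta kS_n)^{1/2}$ by the Cauchy–Schwarz inequality. If $k\le T(\varepsilon)$, it is also at most $S_n/\varepsilon$. Therefore
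$$\limsup_{k\to\infty}\rho_k^2/k\le\eta S_n,\qquad \limsup_{\varepsilon\to0}\varepsilon R(\varepsilon)\le S_n.$$
Now let $n\to\infty$. □

A *block* is a set of indices $I=\{b,\dots,b+2^r-1\}$ with $b$ a multiple of $2^r$. The next lemma bounds the progress in a block in terms of the variation of the Hessian, whatever its size. A step with rate $1/\lambda_j$ nearly removes the $j$-th eigencomponent of the gradient. The order $i(k)$ ensures that all components with larger eigenvalues are small whenever a longer step is tried.

**Lemma 3** *Let $E$ be $C^2$, and use Rule S with symmetric matrices $K(W)$ having at most $r$ positive eigenvalues, where $1\le r\le d$. Let $\varepsilon,\delta>0$, put $\theta=2^{-r-3}$ and $t_*=\theta/\delta$, and suppose $t_*<\eta$. Let $I$ be a block starting at $b$ on which $\|G^k\|\ge\varepsilon$, and put $H=K(W^b)$. Suppose that*
$$\|\nabla^2E(V)-H\|\le\delta,\quad \|K(V)-H\|\le\delta\qquad\text{for }\|V-W^b\|\le2\varepsilon t_*. \tag{10}$$
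*Then*
$$\sum_{k\in I}\eta_k\|G^k\|^2>\varepsilon^2t_* .$$

*Proof* Suppose that the sum is at most $\varepsilon^2t_*$. Then, for $k\in I$,
$$\eta_k\le t_*,\qquad \eta_k\|G^k\|\le\varepsilon\sqrt{t_*\eta_k},\qquad \sum_{l\in I}\eta_l\|G^l\|\le\varepsilon t_*. \tag{11}$$
In particular, the segment from $W^k$ to $W^k-2\eta_kG^k$ lies in the ball of (10). Since $\eta_k<\eta$, each $\eta_k$ is obtained from $s_k$ by zero or more halvings.

Let $h_1\ge\dots\ge h_d$ be the eigenvalues of $H$, and let $G_j^k$ be the coordinates of $G^k$ in a corresponding orthonormal eigenbasis. Integrating the Hessian along a step gives
$$\big|G_j^{k+1}-(1-\eta_kh_j)G_j^k\big|\le\delta\eta_k\|G^k\|. \tag{12}$$

We claim that $\eta_k=s_k$ for every $k\in I$. This will be a contradiction, because the last index of $I$ has $i(k)>r$ and hence $s_k=\eta$.

First note a consequence of the claim at an index $n$. If $\eta_n=s_n<\eta$, then $i(n)\le r$ and $\eta_n=1/\lambda_{i(n)}(W^n)$. Weyl's eigenvalue inequality and (10) yield
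$$|1-\eta_nh_{i(n)}|\le\delta\eta_n\le\theta,\qquad\text{and so}\qquad 0<\eta_nh_{i(n)}\le2. \tag{13}$$

Now let $k\in I$, assume the claim at all earlier indices of $I$, and write $i=i(k)$. Fix $j<\min\{i,r+1\}$ and put $l=k-2^{j-1}$. Both $k+1$ and $b$ are multiples of $2^j$. Hence $l\in I$, $i(l)=j$, and $i(n)<j$ for $l<n<k$.

By (13), $h_j>0$ and $\eta_nh_j\le2$ for $l\le n<k$. For these $n$, (11) gives
$$|1-\eta_nh_j|\le1,\qquad \delta\eta_n\|G^n\|\le\beta_j:=\delta\varepsilon\sqrt{2t_*/h_j}.$$
At step $l$, (12) and (13) give $|G_j^{l+1}|\le2\beta_j$. By (12), each of the next $2^{j-1}-1$ steps adds at most $\beta_j$ to this bound. Thus $|G_j^k|\le2^j\beta_j$, and
$$\sum_{j<\min\{i,r+1\}}h_j(G_j^k)^2\le2\delta^2\varepsilon^2t_*\sum_{j=1}^r4^j\le3\cdot4^r\delta^2t_*\|G^k\|^2. \tag{14}$$
For $i=1$, which includes the case $k=b$, the sum on the left is empty.

Every remaining eigenvalue is at most $1/s_k+\delta$. Indeed, $h_j\le\lambda_i(W^k)+\delta$ if $i\le j\le r$, and $h_j\le0$ if $j>r$.

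Suppose that a halving occurred at step $k$. Then $t=2\eta_k$ is not admissible, and $t\le\min\{s_k,2t_*\}$. For $V$ between $W^k$ and $W^k-tG^k$, (10) and (14) give
$$t\,G^k\cdot\nabla^2E(V)G^k\le\Big(\frac t{s_k}+2t\delta+3\cdot4^r\delta^2t_*t\Big)\|G^k\|^2\le\big(1+4\theta+6\cdot4^r\theta^2\big)\|G^k\|^2\le\tfrac32\|G^k\|^2 .$$
By Taylor's formula,
$$E(W^k-tG^k)\le E(W^k)-\tfrac14t\|G^k\|^2 .$$
So $t$ is admissible after all. Hence no halving occurred, which proves the claim and the lemma. □

*Proof of Theorem 1* Part (i) follows from (4).

For (ii), Lemma 2 gives
$$\sum_{l<k}\|G^l\|^2\le C\max_{l<k}\rho_l^2=o(k).$$
Under (A2) these sums are bounded, so $G^k\to0$. Each step before $T(\varepsilon)$ contributes at least $c\varepsilon^2R(\varepsilon)^{-2}$ to the sum in (9). Hence
$$T(\varepsilon)\le CR(\varepsilon)^2\varepsilon^{-2}=o(\varepsilon^{-4}),$$
and (8) applies.

For (iii), write $R=R(\varepsilon)$ and take $\varepsilon$ so small that $\varepsilon R\le1$. Let $C_0$ be the constant of Lemma 1, and put
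$$C_1=\max\{1,3C_0,1/\eta\},\qquad \delta=C_1R.$$
Then $t_*=\theta/\delta<\eta$ and $2\varepsilon t_*\le R^{-2}$.

Consider a block contained in $[0,T(\varepsilon))$. The ball in (10) lies in $\{\rho\le R\}$, and on this ball
$$\|\nabla^2E(V)-\nabla^2E(W^b)\|\le C_0R^3R^{-2}=C_0R.$$
Together with $\|\nabla^2E-K\|\le C_0R$, this verifies (10). By Lemma 3, each such block contributes more than $\theta\varepsilon^2/(C_1R)$ to the sum in (9). Consequently,
$$T(\varepsilon)\le2^r+\frac{8\cdot4^rC_1E(W^0)}{\sigma}\,\frac{R(\varepsilon)}{\varepsilon^2}=o(\varepsilon^{-3}),$$
and (8) proves (iii).

For (iv), assume first (A4). Then $G^k\to0$ by (ii), and so $W^{k+1}-W^k\to0$. The cluster set of the bounded sequence $\{W^k\}$ is therefore connected and consists of stationary points. Being finite, it is a single point.

For analytic $g$ we use [4, Theorem 3.2]. It states that a sequence converges or tends to infinity in norm if $E$ is analytic,
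$$E(W^k)-E(W^{k+1})\ge\sigma\|G^k\|\,\|W^{k+1}-W^k\|,$$
and $E(W^{k+1})=E(W^k)$ implies $W^{k+1}=W^k$. Both conditions follow from (4). If the sequence converges, its limit is stationary by (ii). □

*Proof of Theorem 2* The first assertion follows from Sect. 2.2.

For the network (2), redefine $\rho(W)=1+\|W\|$ and work on $\{\rho\le R\}$. By a bound on a third derivative we mean a Lipschitz bound on the second derivative. Each $z^l$ is bounded. We claim that its derivatives of order $p=1,2,3$ with respect to $W$ are $O(R^{p(l-1)})$.

This is clear for $l=1$. For $l\ge2$, induction and the product rule bound the $p$-th derivative of $A_lz^{l-1}$ by
$$CR^{1+p(l-2)}\le CR^{p(l-1)}.$$
The map $\Pi_l\circ g$ has bounded derivatives up to order three, so the chain rule proves the claim. With $P=R^{L-1}$, the first three derivatives of $E$ are therefore $O(P)$, $O(P^2)$ and $O(P^3)$.

The proof of Lemma 2 now gives $\eta_k\ge c\rho_k^{-2(L-1)}$, the sum bound in (9), and $R(\varepsilon)=o(1/\varepsilon)$. Parts (i) and (iv) follow as before.

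For the rate, let $\varepsilon\le1$ and $R=R(\varepsilon)$. Let $C_0P^3$ be the Lipschitz bound for the Hessian, and put
$$\delta=1+1/\eta+(C_0P^3\varepsilon)^{1/2}.$$
Then $t_*<\eta$, and the ball in (10) has radius at most $\varepsilon/\delta\le1$. On it, $K=\nabla^2E$ differs from $H$ by at most $C_0P^3\varepsilon/\delta\le\delta$. Counting blocks by Lemma 3 gives
$$T(\varepsilon)\le2^r+C\delta\varepsilon^{-2}\le C\varepsilon^{-2}+CR(\varepsilon)^{3(L-1)/2}\varepsilon^{-3/2}=o(\varepsilon^{-3L/2}).$$
The result follows from (8). □

*Proof of Theorem 3* We use [6, Theorem 1.1]: if a $C^1$ function $F$ on $\mathbb R^d$ and a set $A\subseteq\mathbb R^d$ are definable in the same o-minimal structure, and $X'=\nabla F(X)$ on an interval, then $\{t:X(t)\in A\}$ is a finite union of points and intervals. We transfer this to the iterates by backward shadowing, a technique from stochastic approximation (cf. [15]).

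Put
$$B_k=B\rho_k^2,\qquad u_k=\eta_kB_k=\frac1{2(k+1)},\qquad t_k=\sum_{l<k}\eta_l.$$
By (7), step $k$ has length at most $u_k\le1/2$ and lowers the error by at least $\frac34\eta_k\|G^k\|^2$. The Cauchy–Schwarz inequality then gives $\rho_k^2\le C(1+t_k)$. If $t_k$ were bounded, we would have $\eta_k\ge c/(k+1)$, a contradiction. So $t_k\to\infty$. Also $t_k=O(\log k)$, and hence $B_k=O(\log k)$.

The field $-\nabla E$ is locally Lipschitz with at most linear growth, so its flow $\Phi_t$ exists for all real $t$. Let $\|V-W^{k+1}\|\le1$. By (7), the path $\Phi_{-s}V$, $0\le s\le\eta_k$, stays within distance $2$ of $W^k$. The difference $D(s)=\Phi_{-s}V-W^{k+1}-sG^k$ satisfies $\|D'\|\le B_k(\|D\|+u_k)$. Gronwall's inequality yields
$$\|\Phi_{-\eta_k}V-W^k\|\le e^{u_k}\big(\|V-W^{k+1}\|+u_k^2\big).$$
By backward induction from $k=n$, for $1\le k\le n$,
$$\|\Phi_{t_k-t_n}W^n-W^k\|\le\sum_{l\ge k}u_l^2e^{u_k+\dots+u_l}\le\frac1{4\sqrt k}\sum_{l\ge k}(l+1)^{-3/2}\le\frac1{2k}.$$
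Take a convergent subsequence of $\Phi_{t_1-t_n}W^n$. Its limit determines a solution of $X'=-\nabla E(X)$ on $[t_1,\infty)$ with
$$\|X(t_k)-W^k\|\le\frac1{2k},\qquad \|\nabla E(X(t_k))-G^k\|\le\frac{B_k}{2k}\to0. \tag{15}$$

For $\varepsilon>0$, the set $\{t:\|\nabla E(X(t))\|>\varepsilon\}$ has finite measure, because $\int_{t_1}^\infty\|\nabla E(X)\|^2dt<\infty$. By [6] it is a finite union of points and intervals, so it is bounded. Thus $\nabla E(X(t))\to0$, and (15) gives $G^k\to0$.

Applying [6] to coordinate half-spaces shows that each coordinate of $X(t)$ has a limit in $[-\infty,\infty]$. By (15) the same holds for $W^k$, which proves the last assertion. □

*Proof of Theorem 4* Take $M=2$, $Q=1$ and $\Lambda_1=\{1,\dots,N\}$, and write $w_0=a$ and $w_n=(x_n,v_n)$. The inputs are $(1,0)$, $(2,0)$ and $(0,1)$. The targets are $O^j=\tanh\gamma_j$, where $(\gamma_1,\gamma_2,\gamma_3)=(1,2^N,0)$. As in [3], polynomial data will drive the weights to infinity. We have
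$$\phi_1=a\prod_n\tanh x_n,\qquad \phi_2=2^N\phi_1\prod_n(1+\tanh^2x_n)^{-1},\qquad \phi_3=a\prod_n\tanh v_n .$$
Let
$$\Omega=\{W:\ E(W)\le e_0,\ \ \tfrac12\le v_n\le\tfrac32\text{ for }n\ge2\}.$$
As $e_0\to0$, we have $\phi_j\to\gamma_j$ uniformly on $\Omega$. It follows in turn that all $x_n\to0$, that $|a|\to\infty$, and that $v_1\to0$. Fix $e_0$ so small that on $\Omega$
$$|\phi_j-\gamma_j|\le\tfrac12,\qquad |x_n|\le1,\qquad |v_1|\le1,\qquad |a|\ge1 .$$
Then $p_j:=g_j'(\phi_j)$ equals $\phi_j-\gamma_j$ times a factor between two positive constants.

We have $|\partial_{v_1}\phi_3|\ge c|a|$, $|\partial_{v_1}^2\phi_3|\le2|\phi_3|$ and $g_3''(0)=1$. After decreasing $e_0$, we therefore obtain
$$\|\nabla^2E\|\ge g_3''(\phi_3)(\partial_{v_1}\phi_3)^2+p_3\,\partial_{v_1}^2\phi_3\ge ca^2\qquad\text{on }\Omega. \tag{16}$$

Next we bound the gradient from below. Differentiation gives, for every $n$,
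$$aE_a=\sum_{j=1}^3p_j\phi_j,\qquad \frac{\sinh2x_n}2E_{x_n}=p_1\phi_1+\frac{p_2\phi_2}{\cosh2x_n},\qquad \frac{\sinh2v_n}2E_{v_n}=p_3\phi_3. \tag{17}$$
Let $x=\max_n|x_n|$. Subtract from the first identity the second, at an index attaining this maximum, and the third, at $n=1$. This gives $x^2|p_2|\le C|a|\,\|\nabla E\|$. The second identity then gives the same bound for $x^2|p_1|$. On the other hand,
$$cx^2\le2^N\phi_1-\phi_2=2^N(\phi_1-\gamma_1)-(\phi_2-\gamma_2)\le C(|p_1|+|p_2|).$$
Since $|a|x^N\ge\phi_1\ge1/2$, we conclude that
$$\|\nabla E\|\ge cx^4/|a|\ge c|a|^{-1-4/N}\qquad\text{on }\Omega. \tag{18}$$

Define
$$U=\{W:\ E(W)<e_1,\ \ |v_n-1|<\tfrac14\text{ for }n\ge2\},$$
where $0<e_1\le e_0$ is fixed below. This open set is nonempty. Indeed, for $x_n=x$, $a=(\tanh x)^{-N}$, $v_1=0$ and $v_2=\dots=v_N=1$, the error tends to zero as $x\to0$.

(a) Let $N=1$, and suppose that the error is nonincreasing and $G^k\to0$. The iterates stay in $\Omega$, so $|a^k|\to\infty$ by (18). On $\Omega$ we have $E_{v_1}=\kappa a^2v_1$ with $\kappa=\kappa(W)\ge c$. Hence $|v_1^{k+1}|\ge2|v_1^k|$ for all large $k$. As $|v_1^k|\le1$, some iterate must lie in the plane $v_1=0$.

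The map $W\mapsto W-\eta\nabla E(W)$ is analytic. Its Jacobian determinant tends to $1$ as $a\to\infty$ with $x_1=v_1=1$, so it vanishes only on a null set. By the inverse function theorem, preimages of null sets under this map are null. The initial weights whose iterates meet the plane $v_1=0$ thus form a null set.

(b) On $\Omega$, (17) gives, for $n\ge2$,
$$|E_{v_n}|\le Cp_3^2\le C|E_{v_1}|^2\le C\|\nabla E\|^2 .$$
By (4), the total movement of $v_n$ up to and including a first exit from $\Omega$ is at most $Ce_1/\sigma$. Choose $e_1$ so that this is less than $1/4$. Since the error is nonincreasing, no exit can occur.

The hypothesis on the rates and (16) now give $\eta_k(a^k)^2\le C$, and in particular $\eta_k\le C$. By (4) and the Cauchy–Schwarz inequality, for $k\ge1$,
$$(a^k)^2\le(a^0)^2+\sum_{l<k}\big(2|a^l|\eta_l\|G^l\|+\eta_l^2\|G^l\|^2\big)\le C\sqrt k .$$
Substituting this in (18) gives $m_k\ge ck^{-1/2-2/N}$. □
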